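# Trading Clients for Rounds in Locally Private Federated Learning: A Fourth-Power Law for Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods accelerate differentially private federated learning, but it has been unclear how much acceleration privacy permits. We study this question for least-squares clients with a common minimizer under client-level local differential privacy (LDP). Suppose that $M$ clients, each with total privacy budget $\varepsilon$, train a $d$-dimensional model in $R$ rounds, and that each coordinate interacts with at most $s$ known coordinates. Put $\nu=\sqrt{d/(M\varepsilon^2)}$. For $\log M\le s\le d/R$ and $\nu$ below a constant, we prove that the minimax error is

$$\Theta\Big(\nu+\frac{\min\{1,\nu\sqrt s\}}{R^2}\Big).$$

The lower bound holds for every fully interactive protocol, with arbitrary messages and unlimited local computation. Thus Nesterov's rate $1/R^2$ can be beaten exactly when $M\varepsilon^2\gg ds$. Beyond that point, halving the number of rounds costs sixteen times as many clients, until $R$ reaches $s^{1/4}$. For unrestricted Hessians our bounds agree within a factor $\sqrt R$, and the worst-case number of rounds needed for optimal accuracy lies between $d^{1/5}$ and $d^{1/4}$.

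## 1 Introduction

In federated learning (FL), a server trains a model on data that remain with the clients (McMahan et al., 2017). When the server is not trusted, local differential privacy requires each client to randomize what it sends (Kasiviswanathan et al., 2011). Two resources then determine the cost of training: clients, which average out the noise, and communication rounds, which resolve the differences among the clients' objectives.

A line of work tries to save rounds at a fixed privacy level. Noble et al. (2022) use control variates. Takakura et al. (2025) propose DP-FedEXP, which extrapolates the averaged update with a private version of the step size of Jhunjhunwala et al. (2023). Their motivating model, and their synthetic benchmark, is a set of clients with a common minimizer. Such results compare one algorithm with another. They do not tell us what the best protocol could do.

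Even for least squares, the standard answers describe two extremes. Accelerated noisy gradient descent reaches the statistically optimal error $\nu$ in $\nu^{-1/2}$ rounds (Lan, 2012). Sending noisy Hessians needs only one round (Smith et al., 2017), but with client-level privacy it takes up to $d$ times as many clients. Oracle lower bounds say nothing about the range between these extremes, because a client knows its whole objective and may report any function of it. This leads to the following question:

*How many communication rounds can any locally private protocol save, and how many clients does the saving cost?*

Our contributions are as follows.

- We give a protocol, LDP-FedPre, that uses one noisy Hessian to precondition an accelerated method. It reaches the optimal error in $O((s+\log M)^{1/4})$ rounds, whatever the conditioning or heterogeneity of the clients (Theorem 4.2).
- Our main result is a lower bound for all protocols (Theorem 4.3). It matches the upper bound up to absolute constants whenever $\log M\le s\le d/R$.
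- To prove it, we develop a pointer-chasing argument for real vectors and orthogonal matrices. It remains valid when the protocol has learned a small constant amount of information per matrix entry.

We do not fully settle the case $s>d/R$, which includes unrestricted Hessians. There a factor of at most $\sqrt R$ separates the two bounds.

### 1.1 Other Related Work

**Interaction under LDP.** Smith et al. (2017) prove round lower bounds for algorithms that only inspect the objective near their query points. Dagan & Feldman (2020) remove this restriction for one-round protocols and ask what happens with more rounds. Their hard losses are not quadratic. Joseph et al. (2020) use discrete pointer chasing to separate sequentially interactive protocols with different numbers of rounds.

**Round Complexity of FL.** The multi-round bounds of Arjevani & Shamir (2015) restrict the operations available to clients. Novoselov et al. (2026) treat interpolation in several oracle models. Lowy & Razaviyayn (2023) give accelerated algorithms for record-level privacy without a trusted server. Our lower bound restricts only privacy and the number of rounds.

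**Statistical Limits.** The rate $\nu$ is classical (Duchi et al., 2013), including for fully interactive protocols (Duchi & Rogers, 2019). Asi et al. (2022) show that a common minimizer does not improve worst-case rates under pure central privacy.

**Preconditioning.** Approximate Hessians are known to save communication (Shamir et al., 2014; Kovalev et al., 2022), and noisy Hessians have been used under central privacy (Ganesh et al., 2023). Our upper bound combines these ideas.

## 2 Problem Settings and Preliminaries

### 2.1 Federated Learning

Client $i\in[M]$ holds a function

$$f_i(w)=\tfrac12(w-w^*)^\top H_i(w-w^*),\qquad 0\preceq H_i\preceq I,\quad \|w^*\|\le1. \tag{1}$$

Since $H_i$ may be singular, $f_i$ need not determine $w^*$. The goal is to minimize $F=\frac1M\sum_i f_i$. Its minimum is $0$ and its Hessian is $H=\frac1M\sum_iH_i$. When the $H_i$ are projections, this is the affine feasibility problem behind FedEXP.

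A public symmetric set $\mathcal G\subset[d]^2$ lists the entries where the $H_i$ may be nonzero. We assume that each row of $\mathcal G$ has at most $s$ entries. Taking $s=d$ imposes no restriction.

### 2.2 Differential Privacy

In each round the server sends instructions and all clients reply simultaneously. A reply may be any randomized function of the client's data and the past. Clients may keep state and take part in every round. The transcript $\Pi$ consists of the server's random coins and all replies, and the output $\hat w$ is a function of $\Pi$.

We measure the privacy of the entire run by Rényi divergence (Mironov, 2017).

**Definition 2.1.** A protocol is *$\varepsilon$-private* if $D_2(P\|P')\le\varepsilon^2$ whenever $P$ and $P'$ are the laws of $\Pi$ on two inputs that differ in one client's function.

This is a weak requirement. Both pure $\varepsilon$-LDP and $(\varepsilon^2/2)$-zero-concentrated privacy (zCDP) imply it (Bun & Steinke, 2016).

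Throughout, $0<\varepsilon\le1$ and

$$\nu:=\sqrt{d/(M\varepsilon^2)}\le c_0,$$

where $c_0$ is a small absolute constant. For larger $\nu$, the output $0$ already has error $O(\nu)$. We write $\lesssim$ for inequality up to an absolute constant. The minimax error is

$$\mathcal E=\sup_{\mathcal G}\ \inf_{\substack{\varepsilon\text{-private}\\ R\text{-round protocols}}}\ \sup_{f_1,\dots,f_M}\ \mathbb E F(\hat w).$$

### 2.3 DP-FedAvg and DP-FedEXP

In DP-FedAvg, clients send clipped and randomized local updates, which the server averages. DP-FedEXP rescales that average by a step size computed from the same messages. Under LDP, both are protocols in the above sense, for any number of local steps and with either the Gaussian mechanism or PrivUnit.

## 3 Proposed Method: LDP-FedPre

### 3.1 A Private Preconditioner

In the first round, each client releases the upper-triangular entries of $H_i$ on $\mathcal G$ with independent $\mathcal N(0,2d/\varepsilon^2)$ noise. Their symmetric average $\tilde H$ satisfies

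$$\|\tilde H-H\|\le\Delta:=C_0\,\nu\sqrt{s+\log M} \tag{2}$$

with probability at least $1-1/M$, where $C_0$ is an absolute constant. If this $\Delta$ exceeds $1$, we instead set $\tilde H=0$ and $\Delta=1$, so that $\|\tilde H-H\|\le\Delta$ always holds.

### 3.2 Accelerating the Remaining Curvature

The server handles $\tilde H$ without communication, so the remaining problem behaves as if its smoothness were $\Delta$. We use the accelerated proximal extragradient scheme of Monteiro & Svaiter (2013), in a form close to that of Kovalev et al. (2022).

Let $T=\lceil R/2\rceil$ and let $\mathcal B$ be the unit ball. A call $\mathrm{Grad}(w)$ takes one round. Each client sends $\nabla f_i(w)+\mathcal N(0,64T\varepsilon^{-2}I)$, and the server averages the replies.

**Algorithm 1 (LDP-FedPre).** Set $x_0=z_0=0$ and $L=2\Delta+8T^2\nu$. For $t=1,\dots,T$:

1. Set $y_t=\big((t-1)x_{t-1}+2z_{t-1}\big)/(t+1)$ and $g_t=\mathrm{Grad}(y_t)$.
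2. Choose $x_t\in\arg\min_{x\in\mathcal B}\ \langle g_t,x-y_t\rangle+\frac12(x-y_t)^\top(\tilde H+LI)(x-y_t)$.
3. If $t=T$, output $x_T$ and stop.
4. Set $u_t=\mathrm{Grad}(x_t)-g_t-(\tilde H+LI)(x_t-y_t)$.
5. Set $z_t=\mathrm{Proj}_{\mathcal B}\big(z_{t-1}-tu_t/(2L)\big)$.

The Hessian is sent together with $g_1$, so the algorithm uses $2T-1\le R$ rounds. Clients keep no state. Given the normalization (1), every parameter is a function of public quantities.

## 4 Theoretical Analysis

### 4.1 Privacy

**Proposition 4.1.** The transcript of LDP-FedPre is $(\varepsilon^2/2)$-zCDP for each client. In particular, the protocol is $\varepsilon$-private.

### 4.2 Utility

**Theorem 4.2 (Upper bound).** LDP-FedPre satisfies

$$\mathbb EF(x_T)\lesssim \nu+\frac{\min\{1,\ \nu\sqrt{s+\log M}\}}{R^2}.$$

**Theorem 4.3 (Lower bound).** For all $R\ge1$ and $1\le s\le d$,

$$\mathcal E\gtrsim \nu+\frac{\min\big\{1,\ \nu\sqrt{\min\{s,d/R\}}\big\}}{R^2}.$$

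The proofs are in Appendices B and C. Solving the two bounds for $R$ gives the following.

**Corollary 4.4.** Let $s\ge\log M$.

1. If $s\le d/R$, then $\mathcal E=\Theta(\nu+\min\{1,\nu\sqrt s\}/R^2)$.
2. If $s\le d^{4/5}$, then $\Theta(\min\{\nu^{-1/2},s^{1/4}\})$ rounds are necessary and sufficient for error $O(\nu)$.
3. If $s=d$, then $\Omega(\min\{\nu^{-1/2},d^{1/5}\})$ rounds are necessary and $O(\min\{\nu^{-1/2},d^{1/4}\})$ are sufficient for error $O(\nu)$.

The hard instance consists of chains of equations $v_j=O_jv_{j-1}$, where the $O_j$ are random orthogonal matrices. Half of the clients see only odd links and the other half see only even links. One expects knowledge of $v_j$ to advance a bounded number of links per round.

The obstacle is that clients can publish a constant fraction of every matrix in advance. Part of any newly learned vector then crosses the next link at no cost. Bounding this loss separately in each round would multiply it by $R$. Lemma C.2 shows that its total over the whole protocol is small.

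**Comparison with DP-FedEXP and Momentum.** In the range of Corollary 4.4(1), if $M\varepsilon^2\lesssim ds$, the minimax error is $\Theta(\nu+R^{-2})$. Accelerated noisy gradient descent already achieves this. Local training, extrapolation and control variates therefore cannot improve its order, even with quadratic losses and a common minimizer. If $M\varepsilon^2\gg ds$, LDP-FedPre improves the $R^{-2}$ term by the factor $\nu\sqrt s$.

**Comparison with One-Round Protocols.** In the same range, consider a target error $\alpha\ll R^{-2}$. Up to constants, it is achievable exactly when

$$M\gtrsim\frac{d}{\alpha^2\varepsilon^2}\Big(1+\frac{s}{R^4}\Big).$$

So the factor $s$ paid by one-round protocols is unavoidable, and further rounds remove it at the rate $R^{-4}$.

## 5 Conclusion

We determined the trade-off among clients, rounds and accuracy for locally private least squares when $\log M\le s\le d/R$. The lower bound covers arbitrary protocols, and so it also applies to any class of convex losses that contains these quadratics. For unrestricted Hessians, the exponent of $d$ in the round complexity remains open between $1/5$ and $1/4$.

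## A Auxiliary Results

A random vector $X$ is *$\lambda$-subgaussian* if $\mathbb Ee^{\langle u,X-\mathbb EX\rangle}\le e^{\lambda\|u\|^2/2}$ for all $u$. This implies $\mathrm{Cov}(X)\preceq\lambda I$. Matrices are treated as vectors with the Frobenius norm.

We use the standard *rectangle property*: if two players have independent private states and exchange messages, their states remain independent given any prefix of the transcript.

**Lemma A.1 (Transport inequality).** If $X$ is $\lambda$-subgaussian, then for any random variable $G$,

$$\mathbb E\|\mathbb E[X|G]-\mathbb EX\|^2\le2\lambda\,I(X;G).$$

*Proof.* The Donsker–Varadhan inequality gives $\mathrm{KL}(P_{X|G}\|P_X)\ge\langle u,\mathbb E[X|G]-\mathbb EX\rangle-\lambda\|u\|^2/2$. Maximize over $u$ and average over $G$. ∎

**Lemma A.2.** A Haar orthogonal $b\times b$ matrix $O$ is centered and $(3/b)$-subgaussian.

*Proof.* Write a standard Gaussian matrix as $\Gamma=OS$, where $S=(\Gamma^\top\Gamma)^{1/2}$ is independent of $O$. By invariance, $\mathbb ES=aI$ for some $a>0$. We have $\mathbb E\operatorname{tr}S^2=b^2$ and $\mathbb E\operatorname{tr}S^4=b^2(2b+1)$. Hölder's inequality gives $b^6\le(ab)^2b^2(2b+1)$, so $a^2\ge b/3$. Since $\mathbb E[\Gamma|O]=aO$, Jensen's inequality gives

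$$\mathbb Ee^{\langle U,O\rangle}\le\mathbb Ee^{\langle U,\Gamma\rangle/a}\le e^{3\|U\|_F^2/(2b)}.\qquad∎$$

The next lemma makes a distribution subgaussian by revealing information, at a cost controlled by the movement of its mean. Its proof is the classical optimality condition of rate–distortion theory (Berger, 1971). We use it in the spirit of Eldan (2020) and of the density-restoring partitions of Göös et al. (2017).

**Lemma A.3 (Subgaussian decomposition).** Let $X$ be a bounded random vector and $\lambda>0$. There is a channel $X\to G$ such that the law of $X$ given $G$ is almost surely $\lambda$-subgaussian, and

$$I(X;G)\le\frac{1}{2\lambda}\mathbb E\|\mathbb E[X|G]-\mathbb EX\|^2.$$

*Proof.* Let $K$ be a compact convex set containing the support of $X$. Put $k(x,g)=e^{-\|x-g\|^2/(2\lambda)}$ and $Z_\mu(x)=\int k(x,g)\,\mu(dg)$. By weak compactness, some probability measure $\mu$ on $K$ maximizes $\mathbb E\log Z_\mu(X)$. Define

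$$c(g)=\mathbb E\big[k(X,g)/Z_\mu(X)\big].$$

Differentiating along $(1-t)\mu+t\delta_g$ gives $c\le1$ on $K$. Projecting $g$ onto $K$ can only increase $k(X,g)$, so $c\le1$ everywhere. Since $\int c\,d\mu=1$, we have $c=1$ $\mu$-almost everywhere.

Draw $G$ from $k(X,g)\mu(dg)/Z_\mu(X)$. Then $G$ has law $\mu$. Given $G=g$, the law of $X$ has density $k(\cdot,g)/Z_\mu$ with respect to $P_X$. Hence, for every $u$,

$$1\ge c(g+\lambda u)=\mathbb E\big[e^{\langle u,X-g\rangle-\lambda\|u\|^2/2}\,\big|\,G=g\big].$$

Letting $u\to0$ shows that $\mathbb E[X|G]=G$, and the display is then the subgaussian bound. Finally, comparing $\mu$ with $\delta_{\mathbb EX}$ gives

$$I(X;G)=-\frac{\mathbb E\|X-G\|^2}{2\lambda}-\mathbb E\log Z_\mu(X)\le\frac{\mathbb E\|X-\mathbb EX\|^2-\mathbb E\|X-G\|^2}{2\lambda}.$$

The numerator equals $\mathbb E\|G-\mathbb EX\|^2$. ∎

When we apply this lemma to conditional laws, we choose $\mu$ measurably by the measurable maximum theorem.

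## B Proofs for Proposition 4.1 and Theorem 4.2

**Privacy.** A Gaussian release with sensitivity $a$ and noise variance $\sigma^2$ is $a^2/(2\sigma^2)$-zCDP, and these parameters add under adaptive composition (Bun & Steinke, 2016). The Hessian has sensitivity at most $\sqrt d$ and costs $\varepsilon^2/4$. Gradients on $\mathcal B$ have norm at most $2$, so each of the fewer than $2T$ gradient releases costs at most $\varepsilon^2/(8T)$. The total is at most $\varepsilon^2/2$. ∎

**Accuracy of the preconditioner.** Bandeira & van Handel (2016, Theorem 1.1) prove the following. A symmetric $d\times d$ matrix with independent $\mathcal N(0,\sigma_{jk}^2)$ entries for $j\le k$ has expected norm

$$O\Big(\max_j\big(\textstyle\sum_k\sigma_{jk}^2\big)^{1/2}+\max_{j,k}\sigma_{jk}\sqrt{\log d}\Big).$$

For $\tilde H-H$ we have $\sigma_{jk}=\sqrt2\,\nu$ on $\mathcal G$ and $\sigma_{jk}=0$ elsewhere. Its norm is a $2\nu$-Lipschitz function of independent standard Gaussians. Since $M\ge d$, Gaussian concentration gives (2).

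**Utility.** Condition on a value of $\tilde H$ with $\|\tilde H-H\|\le\Delta$. For the analysis, perform steps 4 and 5 also at $t=T$. Let $\xi_t$ and $\xi'_t$ be the noise in $\mathrm{Grad}(y_t)$ and $\mathrm{Grad}(x_t)$. Then $\mathbb E\|\xi_t'-\xi_t\|^2=128T\nu^2$.

By optimality in step 2, $u_t-\xi_t'-\nabla F(x_t)$ lies in the normal cone of $\mathcal B$ at $x_t$. Thus

$$F(x_t)-F(w)\le\langle u_t-\xi'_t,x_t-w\rangle\qquad(w\in\mathcal B).$$

Let $A_t=t(t+1)/2$, so that $A_ty_t=A_{t-1}x_{t-1}+tz_{t-1}$. Apply the last inequality to $w=x_{t-1}$ with weight $A_{t-1}$ and to $w=w^*$ with weight $t$. The noise $\xi'_t$ is centered and independent of $x_t$ and $x_{t-1}$, so

$$\mathbb E[A_tF(x_t)-A_{t-1}F(x_{t-1})]\le\mathbb E\big[A_t\langle u_t,x_t-y_t\rangle+t\langle u_t,z_{t-1}-w^*\rangle\big].$$

Step 5 and $t^2\le2A_t$ give

$$t\langle u_t,z_{t-1}-w^*\rangle\le L\|z_{t-1}-w^*\|^2-L\|z_t-w^*\|^2+\frac{A_t}{2L}\|u_t\|^2.$$

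Write $h_t=x_t-y_t$. Then $u_t+Lh_t=(H-\tilde H)h_t+\xi_t'-\xi_t$. Since $L\ge2\Delta$,

$$\langle u_t,h_t\rangle+\frac{\|u_t\|^2}{2L}=\frac{\|u_t+Lh_t\|^2-L^2\|h_t\|^2}{2L}\le\frac{\|\xi_t'-\xi_t\|^2}{L}.$$

Summing over $t$ and dividing by $A_T$, we obtain

$$\mathbb EF(x_T)\le\frac{2L}{T^2}+\frac{128T^2\nu^2}{L}\le\frac{4\Delta}{T^2}+32\nu.$$

Since $F\le2$ on $\mathcal B$, the failure of (2) adds at most $2/M\le2\nu$. ∎

## C Proof for Theorem 4.3

### C.1 Information Available under Privacy

Both of our hard instances have the following form. There are at most $d$ *items*, with independent random parameters $\theta_e$. Item $e$ defines a loss $\ell_e$ that depends only on $\theta_e$. Client $i$ has a public set $E_i$ of admissible items, and each item is admissible for at least $M/3$ clients.

Independently, each client is *active* with probability $p\le1/2$. An active client draws a uniformly random subset $S\subset E_i$ and holds $\sum_{e\in S}\ell_e$. An inactive client holds $0$.

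The next lemma bounds the information about each item even when all the other items are known. A similar use of Bessel's inequality appears in Acharya et al. (2023).

**Lemma C.1.** Every $\varepsilon$-private protocol satisfies $I(\theta;\Pi)<\infty$ and

$$\sum_eI(\theta_e;\Pi\mid\theta_{-e})\le4Mp^2\varepsilon^2.$$

*Proof.* Fix $\theta$. Let $P_0$ be the transcript law when all clients hold $0$. The likelihood of a transcript factorizes over clients. So when the clients hold sets $S_1,\dots,S_M$, the transcript has density $\prod_i r_i(S_i)$ with respect to $P_0$, where each $r_i(S)$ is a function of the transcript and $r_i(\emptyset)=1$. After averaging over the sets, the transcript law is

$$P=\Big(\prod_iq_i\Big)P_0,\qquad q_i=1-p+p\,\mathbb E_Sr_i(S).$$

Define $q_i^e$ and $P^e$ in the same way with $S\setminus\{e\}$ in place of $S$. Let $N_i=(\prod_{l\ne i}q_l)P_0$, which is the law when client $i$ holds $0$. Both $q_iN_i=P$ and $q_i^eN_i$ are probability measures, and $q_i^e\ge1/2$. Using $\mathrm{KL}\le\chi^2$,

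$$\mathrm{KL}(P\|P^e)=\sum_i\mathrm{KL}(q_iN_i\|q_i^eN_i)\le2\sum_i\int(q_i-q_i^e)^2\,dN_i.$$

For $e\notin E_i$ we have $q_i=q_i^e$. For $e\in E_i$ we have $q_i-q_i^e=p\,\mathbb E_S[(r_i(S)-1)\chi_e(S)]$, where $\chi_e(S)=2\cdot\mathbf 1\{e\in S\}-1$. The $\chi_e$ are orthonormal, so

$$\sum_e(q_i-q_i^e)^2\le p^2\,\mathbb E_S(r_i(S)-1)^2.$$

Definition 2.1, averaged over the other clients' data, gives

$$\int(r_i(S)-1)^2dN_i\le e^{\varepsilon^2}-1\le2\varepsilon^2.$$

Therefore $\sum_e\mathrm{KL}(P\|P^e)\le4Mp^2\varepsilon^2$. Since $P^e$ does not depend on $\theta_e$, we have $I(\theta_e;\Pi|\theta_{-e})\le\mathbb E\,\mathrm{KL}(P\|P^e)$. In the same way, $I(\theta;\Pi)\le\mathbb E\sum_i\mathrm{KL}(q_iN_i\|N_i)<\infty$. ∎

Set $C_1=2\cdot10^7$ and $c_1=1/(8\sqrt{C_1})$. We will always take $p\ge c_1\nu$, so that $pM\ge c_1d/c_0$. Let $\mathcal A$ be the event that every item is held by at least $pM/12$ clients. By the Chernoff bound, for $c_0$ small enough,

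$$\Pr(\mathcal A^c)\le d\,e^{-pM/48}\le1/100.$$

Projecting an estimator onto the unit ball does not increase its error and makes its squared error at most $4$. Consequently, for every estimator $\hat w$,

$$\mathbb E\|w^*-\mathbb E[w^*|\Pi]\|^2\ge\tfrac1{12}\quad\Longrightarrow\quad\mathbb E\big[\|\hat w-w^*\|^2\mathbf 1_{\mathcal A}\big]\ge\tfrac1{25}. \tag{3}$$

### C.2 The Statistical Term

Take $d$ items with uniform signs $\theta_e$, all admissible for every client. Put $w^*=\theta/\sqrt d$, $\ell_e(w)=\frac12(w_e-w_e^*)^2$ and $p=\nu/4$. The Hessians are diagonal.

By independence and Lemma C.1, $\sum_eI(\theta_e;\Pi)\le d/4$. Signs are $1$-subgaussian, so Lemma A.1 gives $\mathbb E\|\mathbb E[w^*|\Pi]\|^2\le1/2$. Thus (3) applies. On $\mathcal A$ we have $F(w)\ge\frac p{24}\|w-w^*\|^2$, and hence $\mathcal E\gtrsim\nu$.

### C.3 One Link

Suppose that Alice holds a vector and Bob holds a matrix. The next lemma says that, unless Bob reveals a constant amount of information per matrix entry, most of the information about the product must come from his messages. The bound does not depend on the number of messages.

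**Lemma C.2.** Alice and Bob have independent inputs. Alice's includes a unit vector $v\in\mathbb R^b$, and Bob's includes a Haar orthogonal $b\times b$ matrix $O$. They exchange finitely many messages $m_t$ in a fixed order, with prefixes $\Pi_t$ and full transcript $\Pi$. Assume $I(v;\Pi)<\infty$. Let $Y=Ov+Z$, where $Z\sim\mathcal N(0,\frac{100}bI)$ is independent of everything else, and put

$$J=\frac b{200},\qquad \eta=\mathbb E\|Ov-\mathbb E[Ov|\Pi]\|^2,\qquad\beta=\frac{I(O;\Pi)}{b^2}.$$

Then

$$\sum_{t:\ \text{Alice speaks}}I(Y;m_t\mid\Pi_{t-1})\le J\,(0.08+\eta+C_1\beta).$$

*Proof.* By inserting empty messages, assume that the players alternate and Alice starts. We augment the protocol so that each turn consists of the original message followed by a *tag*. The original messages ignore the tags.

Write $\mathcal F$ for the augmented transcript at the current moment and $\mathcal F_*$ for the final one. Put $\hat O=\mathbb E[O|\mathcal F]$ and $\hat v=\mathbb E[v|\mathcal F]$. The tags are generated by Lemma A.3, conditionally on $\mathcal F$ and with fresh randomness:

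- Bob applies it to $O$ with $\lambda=6/b$.
- Alice applies it to the concatenated vector $(v/100,\ \hat Ov)$ with $\lambda=1/b$.

This is again a two-player protocol. So $O$ and $v$ are independent given $\mathcal F$, and a turn does not change the conditional law of the listener's input. In particular, $\mathbb E[Y|\mathcal F]=\hat O\hat v$.

At the start of each of Bob's turns, conditionally on $\mathcal F$,

$$O\text{ is }\tfrac6b\text{-subgaussian},\qquad\hat Ov\text{ is }\tfrac1b\text{-subgaussian},\qquad\mathrm{Cov}(v)\preceq\tfrac{10^4}bI. \tag{4}$$

For his first turn, the first property is Lemma A.2.

Let $G_{<t}$ denote the tags sent before $m_t$. They are generated from $(O,v,\Pi_{t-1})$ and fresh randomness. By the rectangle property of the original protocol,

$$m_t\perp G_{<t}\mid(O,\Pi_{t-1})\ \text{ if Bob speaks},\qquad m_t\perp G_{<t}\mid(v,\Pi_{t-1})\ \text{ if Alice speaks}. \tag{5}$$

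*Step 1: the posterior mean of $O$ stays small.* Let $N=\mathbb E\|\mathbb E[O|\mathcal F_*]\|_F^2\le b$. Expand $I(O;\mathcal F_*)$ by the chain rule. Alice's turns contribute zero. By (5), each original message of Bob contributes

$$I(O;m_t|\Pi_{t-1},G_{<t})\le I(O,G_{<t};m_t|\Pi_{t-1})=I(O;m_t|\Pi_{t-1}),$$

and these terms sum to $\beta b^2$. By Lemma A.3 and orthogonality of martingale increments, Bob's tags contribute at most $bN/12$. Lemmas A.1 and A.2 now give $N\le\frac6b(\beta b^2+bN/12)$, that is,

$$N\le12\beta b.$$

*Step 2: Alice moves the posterior mean of $Y$ only a little.* Call the expected squared change of $\hat O\hat v$ during a turn its *gain*. Let $\gamma$ be the total gain of Alice's turns, including her tags. Consider

$$\Phi=\mathbb E\operatorname{tr}(\hat O\Sigma\hat O^\top),\qquad\Sigma=\mathrm{Cov}(v|\mathcal F).$$

During Alice's turn, $\hat O$ is fixed. By the law of total covariance, $\Phi$ decreases by exactly her gain.

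During Bob's turn, $\Sigma$ is fixed and $\hat O$ changes by a martingale increment $U$. By (4), $\Phi$ increases by $\mathbb E\operatorname{tr}(U\Sigma U^\top)\le10^4\,\mathbb E\|U\|_F^2/b$.

Since $\Phi$ starts at zero and is nonnegative,

$$\gamma\le10^4N/b\le1.2\cdot10^5\beta. \tag{6}$$

Let $\tau$ be the total contribution of Alice's tags to the chain-rule expansion of $I(v;\mathcal F_*)$. The expected squared increments of $\hat v$ sum to at most $1$, so Lemma A.3 gives

$$\tau\le\tfrac b2(10^{-4}+\gamma)=J(0.01+100\gamma). \tag{7}$$

*Step 3: Bob's turns carry most of the information about $Y$.* The gains of all turns sum to $\mathbb E\|\mathbb E[Ov|\mathcal F_*]\|^2\ge1-\eta$. So Bob's gains sum to at least $1-\eta-\gamma$. At the start of his turn,

$$Y-\hat O\hat v=(O-\hat O)v+\hat O(v-\hat v)+Z.$$

Integrate first over $O$, then over $v$, and use (4). This shows that $Y$ is conditionally $(107/b)$-subgaussian. By Lemma A.1, Bob's turns contribute at least $b(1-\eta-\gamma)/214$ to $I(Y;\mathcal F_*)$.

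On the other hand, $I(Y;\mathcal F_*)\le I(Y;Ov)\le\frac b2\log(1.01)\le J$. Therefore

$$\sum_{\text{Alice}}I(Y;m_t|\Pi_{t-1},G_{<t})\le J\Big(1-\frac{1-\eta-\gamma}{1.07}\Big)\le J(0.07+\eta+\gamma). \tag{8}$$

*Step 4: removing the tags.* For each of Alice's messages,

$$I(Y;m_t|\Pi_{t-1})\le I(G_{<t};m_t|\Pi_{t-1})+I(Y;m_t|\Pi_{t-1},G_{<t}).$$

By (5), the first term on the right equals $I(v;m_t|\Pi_{t-1})-I(v;m_t|\Pi_{t-1},G_{<t})$. Bob's turns carry no information about $v$ in either protocol. Hence these first terms sum to

$$I(v;\Pi)-\big(I(v;\mathcal F_*)-\tau\big)\le\tau.$$

Combining this with (7) and (8) gives the bound $J(0.08+\eta+101\gamma)$, and (6) completes the proof. ∎

### C.4 A Chain of Links

Let $n=10R$. Let $O_1,\dots,O_n$ be independent Haar orthogonal $b\times b$ matrices. Fix a unit vector $v_0$ and put $v_j=O_jv_{j-1}$.

Suppose that these matrices are among the items of Section C.1. Suppose also that every item is admissible either only for odd-numbered clients or only for even-numbered clients, and that $O_j$ goes to the clients with the parity of $j$. Define

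$$\eta_j=\mathbb E\|v_j-\mathbb E[v_j|\Pi]\|^2,\qquad\beta_j=b^{-2}I(O_j;\Pi\mid\text{all other items}).$$

The next lemma is a continuous analogue of the pointer-chasing bound of Nisan & Wigderson (1993).

**Lemma C.3.** Every $\varepsilon$-private $R$-round protocol satisfies

$$3\sum_j\eta_j+2C_1\sum_j\beta_j\ge n/2.$$

*Proof.* Regard the odd clients as one player and the even clients as another. Each player's input consists of its admissible items and its clients' randomness, so the two inputs are independent. Call the player who holds $O_j$ its *owner*. Split each round into two turns. This gives prefixes $\Pi_0,\dots,\Pi_{2R}$, where $\Pi_0$ consists of the server's coins.

Let $Z\sim\mathcal N(0,\frac{100}bI)$ be independent of everything else, and set $Y_j=O_j\cdots O_1(v_0+Z)$. For each $j$, the vector $Y_j-v_j$ has the law of $Z$ and is independent of the items and the protocol. Put

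$$k_t(j)=I(Y_j;\Pi_t\mid O_{>j})\in[0,J].$$

*Monotonicity along the chain.* For $j\ge2$, the vector $Y_{j-1}$ is rotation invariant and independent of $O_{\ge j}$. So $Y_j=O_jY_{j-1}$ is also independent of $O_{\ge j}$, and

$$k_t(j)=I(Y_j;\Pi_t,O_{>j})\le I(Y_j;\Pi_t,O_{\ge j})=I(Y_j;\Pi_t|O_{\ge j})=k_t(j-1). \tag{9}$$

*Final information.* The vector $Y_j$ is centered, $(103/b)$-subgaussian and independent of $O_{>j}$. By Lemma A.1,

$$k_{2R}(j)\ge I(Y_j;\Pi)\ge\frac{b(1-\eta_j)}{206}\ge J(0.97-\eta_j). \tag{10}$$

*Information from the non-owner.* Let $D_j$ be the sum of $k_t(j)-k_{t-1}(j)$ over the turns of the player who does not own $O_j$. Let $W$ consist of $O_{>j}$ and the owner's earlier matrices $O_{j-2},O_{j-4},\dots$.

By the rectangle property, a message $m_t$ of the non-owner is independent of $W$ given $(\Pi_{t-1},O_{>j})$. Hence

$$I(Y_j;m_t|\Pi_{t-1},O_{>j})\le I(Y_j,W;m_t|\Pi_{t-1},O_{>j})=I(Y_j;m_t|\Pi_{t-1},W).$$

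Given $(W,\Pi_0)$, the inputs are independent, $O_j$ is Haar, and $v_{j-1}$ is a function of the non-owner's input. Apply Lemma C.2 with the owner as Bob, and average over $(W,\Pi_0)$. Its finiteness assumption follows from Lemma C.1.

Conditioning on $W$ can only reduce the estimation error. Also, $I(O_j;\Pi|W)\le\beta_jb^2$ because the items are independent. Thus

$$D_j\le J(0.08+\eta_j+C_1\beta_j). \tag{11}$$

*Information from the owner.* By (9), in any turn,

$$k_t(j)-k_{t-1}(j)\le\big[k_t(j-1)-k_{t-1}(j-1)\big]+\big[k_{t-1}(j-1)-k_{t-1}(j)\big],$$

and the second bracket is nonnegative. The owner of $O_j$ is the non-owner of $O_{j-1}$. Summing over that player's turns gives, for $j\ge2$,

$$k_{2R}(j)\le D_j+D_{j-1}+\sum_{t=0}^{2R-1}\big[k_t(j-1)-k_t(j)\big].$$

Now sum over $j=2,\dots,n$. The last terms telescope to at most $2RJ=0.2nJ$. By (10) and (11),

$$0.97(n-1)-\sum_j\eta_j\le0.16n+2\sum_j\eta_j+2C_1\sum_j\beta_j+0.2n.$$

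The claim follows because $0.61n-0.97\ge n/2$ for $n\ge10$. ∎

### C.5 The Round-Dependent Term

Keep $n=10R$ and set $b=\lfloor\min\{s/3,d/n\}\rfloor$. If $b=0$, then $\min\{s,d/R\}<10$, and Theorem 4.3 follows from Section C.2. Otherwise $b\ge\min\{s,d/R\}/20$.

Take $K=\lfloor d/(nb)\rfloor$ independent chains, so that $Knb\ge d/2$. Divide $Knb$ of the coordinates into blocks $w_{c,j}\in\mathbb R^b$ for $c\in[K]$ and $j\in[n]$. The remaining coordinates do not enter any loss and are omitted from the norms below.

Let $a=(Kn)^{-1/2}$ and treat $w_{c,0}:=av_0$ as a constant. The items are the matrices $O_{c,j}$, with losses

$$\ell_{c,j}(w)=\tfrac14\|w_{c,j}-O_{c,j}w_{c,j-1}\|^2.$$

Item $(c,j)$ is admissible for the clients with the parity of $j$.

This is a valid instance. All losses vanish at the unit vector $w^*=(av_{c,j})_{c,j}$. Each loss has Hessian at most $I$, and losses of the same parity involve disjoint blocks, so $0\preceq H_i\preceq I$. All Hessians lie in a fixed block-tridiagonal pattern with at most $3b\le s$ entries per row.

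Choose $p=\min\{1/2,\ c_1\nu\sqrt b\}$. By Lemma C.1, the average of the $\beta_{c,j}$ is at most

$$\frac{4Mp^2\varepsilon^2}{Knb^2}\le\frac{8p^2}{\nu^2b}\le\frac1{8C_1}.$$

Averaging Lemma C.3 over the chains then gives

$$\mathbb E\|w^*-\mathbb E[w^*|\Pi]\|^2=\frac1{Kn}\sum_{c,j}\eta_{c,j}\ge\frac1{12}.$$

It remains to convert distance into loss. Since the matrices are orthogonal,

$$\|w_{c,j}-w^*_{c,j}\|\le\sum_{l\le j}\|w_{c,l}-O_{c,l}w_{c,l-1}\|.$$

By the Cauchy–Schwarz inequality, $\|w-w^*\|^2\le4n^2\sum_{c,j}\ell_{c,j}(w)$. So on $\mathcal A$,

$$F(w)\ge\frac p{12}\sum_{c,j}\ell_{c,j}(w)\ge\frac{p}{48n^2}\|w-w^*\|^2.$$

Applying (3),

$$\mathbb EF(\hat w)\ge\frac p{1200n^2}\gtrsim\frac{\min\big\{1,\nu\sqrt{\min\{s,d/R\}}\big\}}{R^2}.$$

This is an average over valid instances, so it also bounds the worst case. Together with Section C.2, it proves Theorem 4.3. ∎
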